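\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\providecommand{\abs}[1]{\left|#1\right|}
\newcommand{\wn}[1]{\left|#1\right|_\Theta}
\newcommand{\wip}[2]{\left\langle #1,#2\right\rangle_\Theta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title[Coordinatewise rates for entropic optimal transport]{Coordinatewise dimension-free rates for entropic optimal transport between well-conditioned measures with local, weak or mean-field interactions}
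\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the bias of entropic optimal transport at every point and in every coordinate, with constants independent of the dimension. The cost is quadratic, the negative log-densities of both marginals have Hessians between two positive constants, and the coordinates interact along a graph of subexponential growth, or under a Dobrushin condition, or in mean field. In the three cases, each coordinate of the conditional entropic plan is within $O(\sqrt\epsilon)$ of the Brenier map in quadratic mean, uniformly on cubes, and this order is optimal. In the first case, if the log-densities also have bounded partial derivatives of orders three to seven, each partial derivative of the entropic potential converges at the optimal rate $\epsilon$, and we identify the first-order term. A Gaussian example on a tree shows that the Hessian bounds alone give no such estimate, even for bounded degrees.
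\end{abstract}

\maketitle

\section{Introduction}

\subsection{Optimal transport}
Let $d\mu=e^{-V}dx$ and $d\nu=e^{-W}dy$ be probability measures on $\R^d$ with finite second moments, and let $\Pi(\mu,\nu)$ be the set of their couplings. By the theorem of Brenier and McCann \cite{Bre91,McC95}, the problem
\[
\inf_{\pi\in\Pi(\mu,\nu)}\int \frac12\abs{x-y}^2\,d\pi(x,y)
\]
has a single solution $\pi_0$, carried by the graph of the gradient of a convex function $\phi_0$. We call $\nabla\phi_0$ the Brenier map and write $\psi_0$ for the convex conjugate of $\phi_0$.

\subsection{Entropic optimal transport}
For $\epsilon>0$, the regularized problem
\[
\inf_{\pi\in\Pi(\mu,\nu)}\int \frac12\abs{x-y}^2\,d\pi(x,y)+\epsilon\,\mathrm H(\pi|\mu\otimes\nu),
\]
where $\mathrm H$ is the relative entropy, is solved by a plan of the form
\[
d\pi_\epsilon(x,y)=e^{(x\cdot y-\phi_\epsilon(x)-\psi_\epsilon(y))/\epsilon}\,d\mu(x)\,d\nu(y)=:d\pi^x_\epsilon(y)\,d\mu(x).
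\]
The convex functions $\phi_\epsilon,\psi_\epsilon$ are the entropic potentials. The entropic map $\nabla\phi_\epsilon$ sends $x$ to the mean of the conditional plan $\pi_\epsilon^x$.

\subsection{The connection between both problems}
The entropic potentials converge to the Brenier potentials as $\epsilon\to0$ \cite{NW22}, and most of the known rates hold in integral norms. Under various regularity assumptions, $\nabla\phi_\epsilon-\nabla\phi_0$ is estimated in $L^2(\mu)$ in \cite{PNW21,CPT23,MS25,KW26}. The plans converge at the exact rate $\sqrt\epsilon$ when the Brenier map is Lipschitz \cite{MS25}, and a sharp $L^1$ rate for the sum of the two potentials is given in \cite{GMS26}. Following a formal computation in \cite{Mor24}, Mulcahy and Pal \cite{MP26} proved that
\begin{equation}\label{eq:MP}
\nabla\phi_\epsilon=\nabla\phi_0-\frac\epsilon2\nabla V+o(\epsilon)\quad\text{in }L^2(\mu)
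\end{equation}
in fixed dimension, assuming two-sided bounds on $\nabla^2V,\nabla^2W$ and bounded third and fourth derivatives of $\phi_0$.

For uniform convergence, Gvalani and Koch \cite{GK26} obtained qualitative convergence in local H\"older norms. L\'opez-Rivera \cite{LR25} proved that $\abs{\nabla\phi_\epsilon-\nabla\phi_0}\le C\epsilon^{1/(d+4)}$ on compact sets when $\nabla^2V$ is bounded above, $W$ is uniformly convex, and $\mu$ has finite entropy and a Poincar\'e inequality. For Gaussian measures he found a bound of order $\epsilon$ on Euclidean balls in which the dimension does not appear.

We ask how much of this dimension-free behavior remains for other measures. The Euclidean norm is not suited to the question: if $\mu$ and $\nu$ are $d$-fold products, the error at $(t,\dots,t)$ is $\sqrt d$ times the one-dimensional error. A Euclidean bound then requires $\epsilon$ to decrease with $d$, although every coordinate of the map is accurate for an $\epsilon$ independent of $d$. We therefore measure the error in the norm $\abs{\cdot}_\infty$, and we take cubes as compact sets. The question becomes whether the bias stays spread over the coordinates when they interact. Chen, Cheng, Niles-Weed and Weare \cite{CCNW24} found a phenomenon of this kind for the unadjusted Langevin algorithm and named it delocalization of bias.

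Some assumption on the interactions is necessary, already for Gaussian measures.

\begin{proposition}\label{prop:tree}
Let $J_n$ be the adjacency matrix of the binary tree of depth $n$, let $d$ be its number of vertices, and set $A_n=\frac{29}{10}I_d-J_n$. Then $\frac1{20}I_d\preccurlyeq A_n\preccurlyeq6I_d$. For $\mu=\mathcal N(0,A_n^{-1})$, $\nu=\mathcal N(0,I_d)$ and every fixed $\epsilon>0$,
\[
\lim_{n\to\infty}\ \sup_{x\in[-1,1]^d}\abs{\nabla\phi_\epsilon(x)-\nabla\phi_0(x)}_\infty=+\infty .
\]
\end{proposition}

\subsection{Main results}
Our standing assumption is the following.
\begin{itemize}
\item[(A1)] The functions $V,W$ are smooth, and $\alpha I_d\preccurlyeq\nabla^2V,\nabla^2W\preccurlyeq\beta I_d$ for some $0<\alpha\le\beta$.
\end{itemize}
We denote by $x_*$ the minimizer of $V$. A \emph{weight} is a symmetric positive-definite matrix $\Theta$. It defines the inner product $\wip{z}{z'}=z\cdot\Theta z'$ and the norm $\wn{\cdot}$. We say that $\Theta$ is \emph{$(\alpha,\beta)$-admissible} if, for $U\in\{V,W\}$,
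\begin{equation}\label{eq:adm}
\forall x,z\in\R^d,\qquad \wip{z}{\nabla^2U(x)z}\ge\alpha\wn z^2,\qquad \wn{\nabla^2U(x)z}\le\beta\wn z .
\end{equation}
Assumption (A1) says that $I_d$ is admissible. Conversely, \eqref{eq:adm} implies (A1), as one sees on eigenvectors. The weight only serves to measure the error, and the transport cost remains Euclidean. Our first result replaces the dimension by the trace of any admissible weight.

\begin{theorem}\label{thm:weight}
Let $V,W$ be smooth and let $\Theta$ be an $(\alpha,\beta)$-admissible weight. There exists $C=C(\alpha,\beta)$ such that, for all $\epsilon\in(0,1]$ and $x\in\R^d$,
\[
C^{-1}\epsilon\tr\Theta\le\int\wn{y-\nabla\phi_0(x)}^2d\pi^x_\epsilon(y)\le C\left(\epsilon\tr\Theta+\epsilon^2\wn{x-x_*}^2\right).
\]
In particular, the right-hand side bounds $\wn{\nabla\phi_\epsilon(x)-\nabla\phi_0(x)}^2$.
\end{theorem}

Each of the next three assumptions provides, around every coordinate, an admissible weight of bounded trace. The conditions are imposed at every point on both $U=V$ and $U=W$.
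\begin{itemize}
\item[(A2a)] \emph{Local interactions.} There is a connected graph on $\{1,\dots,d\}$ such that $\partial_{jk}U=0$ whenever $\dist(j,k)>1$. Its balls of radius $r$ have at most $g(r)$ vertices, where $g\colon\N\to[1,\infty)$ satisfies $r^{-1}\log g(r)\to0$.
\item[(A2b)] \emph{Dobrushin condition.} For $j\ne k$ we have $\abs{\partial_{jk}U}\le\alpha J_{jk}$, where $J$ is a symmetric matrix with nonnegative entries and row sums at most $\rho<1$.
\item[(A2c)] \emph{Mean-field interactions.} For $j\ne k$ we have $\abs{\partial_{jk}U}\le\kappa/d$, where $\kappa>0$.
\end{itemize}
Beyond (A1), neither (A2a) nor (A2c) requires the interaction to be small. Assumption (A2a) covers finite-range interactions on boxes of $\mathbb Z^m$, with a function $g$ independent of the size of the box.

\begin{corollary}\label{cor:coord}
Assume (A1) and one of (A2a), (A2b), (A2c). There exists $C$, depending only on $\alpha$, $\beta$ and, respectively, $g$, $\rho$ or $\kappa$, such that for all $\epsilon\in(0,1]$, $x\in\R^d$ and $1\le i\le d$,
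\[
C^{-1}\epsilon\le\int\abs{y_i-\partial_i\phi_0(x)}^2d\pi_\epsilon^x(y)\le C\left(\epsilon+\epsilon^2\abs{x-x_*}_\infty^2\right).
\]
In particular, $\abs{\nabla\phi_\epsilon(x)-\nabla\phi_0(x)}_\infty\le C(\sqrt\epsilon+\epsilon\abs{x-x_*}_\infty)$. Moreover, for every set $I$ of coordinates, the laws of $(x_i,y_i)_{i\in I}$ under $\pi_\epsilon$ and $\pi_0$ are at $2$-Wasserstein distance at most $C\sqrt{\epsilon\abs I}$.
\end{corollary}

The order $\sqrt\epsilon$ is thus exact for the conditional plans. For local interactions we reach the Gaussian rate $\epsilon$ for the map, under one more assumption.
\begin{itemize}
\item[(A3)] Each partial derivative of $V$ and $W$ of order between $3$ and $7$ is bounded in absolute value by a constant $M$.
\end{itemize}

\begin{theorem}\label{thm:sharp}
Assume (A1), (A2a) and (A3). Let $R>0$, $\delta\in(0,1)$ and $K=x_*+[-R,R]^d$. There exists $C=C(\alpha,\beta,g,M,R,\delta)$ such that, for all $\epsilon\in(0,1]$,
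\begin{equation}\label{eq:sharp}
\sup_{x\in K}\abs{\nabla\phi_\epsilon(x)-\nabla\phi_0(x)+\frac\epsilon2\nabla V(x)}_\infty\le C\epsilon^{2-\delta}.
\end{equation}
Consequently,
\[
\frac{\alpha R}2\,\epsilon-C\epsilon^{2-\delta}\le\sup_{x\in K}\abs{\nabla\phi_\epsilon(x)-\nabla\phi_0(x)}_\infty\le C\epsilon .
\]
Under the normalization $\phi_\epsilon(x_*)=\phi_0(x_*)$, we also have $\abs{\phi_\epsilon(x)-\phi_0(x)}\le C\epsilon\abs{x-x_*}_1$ on $K$.
\end{theorem}

In fixed dimension, (A2a) always holds with the complete graph. Under (A1) and (A3), Theorem \ref{thm:sharp} therefore improves the exponent $1/(d+4)$ to $1$ and makes \eqref{eq:MP} locally uniform, with no hypothesis on $\phi_0$. Its main content is that the constant does not grow with $d$.

These results have two limitations. Assumption (A1) is two-sided, so it is stronger than the assumptions of \cite{LR25}. Under (A2b) and (A2c), the dimension-free rate that we prove for the map is $\sqrt\epsilon$, and we do not know whether it can be improved to $\epsilon$.

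The usual $L^2$ estimates start from the difference of the two costs, which only controls a sum over all coordinates. We argue dynamically instead. The plan $\pi_\epsilon$ has a Gibbs sampler, and the graph of $\nabla\phi_0$ carries the mirror Langevin diffusion \cite{Kol14,ZPFP20}, whose link with entropic transport appears in \cite{DKPS23,MP26}. Both are motions of a pair $(X,Y)$ with drift $-\frac12(\nabla W(Y),\nabla V(X))$, in which the unknown potentials enter only through the noise. We couple them and follow the product $\wip{X-X'}{Y-Y'}$, as in the monotonicity method of Hu and Peng for forward-backward equations \cite{HP95}. Gaussian noises can be coupled so that they decrease this product. The deviations from Gaussianity add up to a telescoping sum, which is why Theorem \ref{thm:weight} needs no bound on third derivatives.

\subsection{Organization}
Section \ref{sec:prelim} contains a coupling identity, Hessian bounds in weighted norms, and the construction of the weights. Theorem \ref{thm:weight}, Corollary \ref{cor:coord} and Theorem \ref{thm:sharp} are proved in Section \ref{sec:proofs}, and Proposition \ref{prop:tree} in Section \ref{sec:gauss}.

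\section{Preliminaries, notation and assumptions}\label{sec:prelim}

\subsection{Basic notation}
We write $\abs\cdot$ for the Euclidean norm of a vector or a tensor, and $\abs{\cdot}_{\mathrm{op}}$ for the Euclidean operator norm. Given a weight $\Theta$, we set $\tau=\tr\Theta$ and, for a matrix $A$, $\wn A^2=\tr(A^\intercal\Theta A)$. The constants $C,c>0$ may change from line to line and, unless stated otherwise, depend only on $\alpha$ and $\beta$.

Translating $\mu$ or $\nu$ translates all the plans, so we assume from now on that
\[
\nabla V(0)=\nabla W(0)=0 .
\]

For $0<a\le b$, let $\cD[a,b]$ be the set of symmetric matrices $A$ such that, for all $z\in\R^d$,
\[
\wip{Az-az}{Az-bz}\le0,\qquad\text{or equivalently}\qquad\wn{Az-\tfrac{a+b}2z}\le\tfrac{b-a}2\wn z .
\]
The first form shows that inversion maps $\cD[a,b]$ to $\cD[1/b,1/a]$. The second shows that $\cD[a,b]$ is closed and convex, that it grows with the interval $[a,b]$, and that $\cD[a,b]+\cD[a',b']\subseteq\cD[a+a',b+b']$. A matrix $A\in\cD[a,b]$ satisfies $\wip z{Az}\ge a\wn z^2$ and $\wn{Az}\le b\wn z$, and its eigenvalues lie in $[a,b]$. Conversely, expanding the first form shows that these two inequalities imply $A\in\cD[a/2,2b^2/a]$.

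\subsection{Further properties of the potentials}
We call a smooth function \emph{regular} if its Hessian stays between two positive multiples of $I_d$. For a regular function $v$, set
\[
\cS v(x)=\epsilon\log\int e^{(x\cdot y-v(y))/\epsilon}\,dy,\qquad dp_v^x(y)=e^{(x\cdot y-v(y)-\cS v(x))/\epsilon}\,dy .
\]
Let $Y\sim p_v^x$, $\xi=Y-\nabla\cS v(x)$ and $\zeta=\nabla v(Y)-x$. Differentiation and integration by parts give
\begin{equation}\label{eq:moments}
\EE\xi=\EE\zeta=0,\quad \EE\,\xi\xi^\intercal=\epsilon\nabla^2\cS v(x),\quad\EE\,\zeta\xi^\intercal=\epsilon I_d,\quad\EE\,\zeta\zeta^\intercal=\epsilon\,\EE\nabla^2v(Y).
\end{equation}
The Brascamp--Lieb inequality \cite{BL76}, applied to linear functions, gives
\begin{equation}\label{eq:BL}
\nabla^2\cS v(x)\preccurlyeq\EE\left[\nabla^2v(Y)^{-1}\right].
\end{equation}
The \emph{Gibbs sampler} of a pair $(u,v)$ of regular functions is the Markov chain in which $Z_{k+1}\sim p_v^{Z_k}$ for even $k$, and $Z_{k+1}\sim p_u^{Z_k}$ for odd $k$. It may be started at time $0$ or at time $1$.

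\begin{lem}\label{lem:coupling}
Let $v,\tilde v$ be regular and $x,x'\in\R^d$. There is a coupling $(Y,Y')$ of $p_v^x$ and $p_{\tilde v}^{x'}$ such that, for every weight $\Theta$,
\[
\EE\wip{Y-Y'}{\nabla v(Y)-\nabla\tilde v(Y')}=\wip{x-x'}{\nabla\cS v(x)-\nabla\cS\tilde v(x')} .
\]
\end{lem}

\begin{proof}
Drive the two equations
\[
dY_t=(x-\nabla v(Y_t))\,dt+\sqrt{2\epsilon}\,dB_t,\qquad dY'_t=(x'-\nabla\tilde v(Y_t'))\,dt+\sqrt{2\epsilon}\,dB_t
\]
by the same Brownian motion. The drift is Lipschitz and uniformly dissipative on $\R^{2d}$, so the semigroup is a strict contraction for the $2$-Wasserstein distance. It thus has an invariant law with finite second moment, whose marginals are $p_v^x$ and $p_{\tilde v}^{x'}$. Under this law,
\[
0=\frac12\frac d{dt}\EE\wn{Y_t-Y_t'}^2=\EE\wip{Y_t-Y_t'}{x-x'-\nabla v(Y_t)+\nabla\tilde v(Y'_t)},
\]
and we conclude by \eqref{eq:moments}.
\end{proof}

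This coupling is the limit in law of the solution started at the origin, so it depends measurably on the parameters.

\begin{lem}\label{lem:disc}
If $v$ is smooth and $\nabla^2v\in\cD[a,b]$ everywhere, then $\nabla^2\cS v\in\cD[1/b,1/a]$ everywhere.
\end{lem}

\begin{proof}
Use Lemma \ref{lem:coupling} with $\tilde v=v$. Since $\cD[a,b]$ is convex, $\nabla v(Y)-\nabla v(Y')=A(Y-Y')$ for some $A\in\cD[a,b]$. Hence
\[
\wn{\nabla v(Y)-\nabla v(Y')}^2+ab\wn{Y-Y'}^2\le(a+b)\wip{Y-Y'}{\nabla v(Y)-\nabla v(Y')}.
\]
Set $z=x-x'$ and $w=\nabla\cS v(x)-\nabla\cS v(x')$. Taking expectations and using Jensen's inequality on the left gives $\wn z^2+ab\wn w^2\le(a+b)\wip zw$. This reads $\wip{w-z/b}{w-z/a}\le0$, and we let $x'\to x$.
\end{proof}

\subsection{Assumptions}
Assume (A1). From now on,
\[
u=\phi_\epsilon+\epsilon V,\qquad v=\psi_\epsilon+\epsilon W .
\]
The marginal constraints on $\pi_\epsilon$ read $\phi_\epsilon=\cS v$ and $\psi_\epsilon=\cS u$, and we have $\pi_\epsilon^x=p_v^x$. We use three known consequences of (A1).
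\begin{itemize}
\item We have $0\preccurlyeq\nabla^2\phi_\epsilon,\nabla^2\psi_\epsilon\preccurlyeq\sqrt{\beta/\alpha}\,I_d$ \cite{CP23}. In particular, $u$ and $v$ are regular.
\item As $\epsilon\to0$, $\nabla\phi_\epsilon\to\nabla\phi_0$ and $\nabla\psi_\epsilon\to\nabla\psi_0$ pointwise \cite[Theorem 1.2]{LR25}.
\item The map $\nabla\phi_0$ is a smooth diffeomorphism with inverse $\nabla\psi_0$, by Caffarelli's regularity theory (see \cite{CF19}). Therefore
\begin{equation}\label{eq:MA}
\log\det\nabla^2\phi_0=W(\nabla\phi_0)-V .
\end{equation}
\end{itemize}

We need Caffarelli's contraction theorem \cite{Caf00} in an admissible norm. The second half of the proof follows the alternating scheme of \cite{CP23}.

\begin{proposition}\label{prop:hess}
Let $\Theta$ be $(\alpha,\beta)$-admissible. There exists $\Lambda=\Lambda(\alpha,\beta)\ge1$ such that, with $\lambda=1/\Lambda$ and for all $\epsilon\in[0,1]$, the Hessians of $\phi_\epsilon,\psi_\epsilon,u,v$ take their values in $\cD:=\cD[\lambda,\Lambda]$.
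\end{proposition}

\begin{proof}
Let $\epsilon>0$. Run two Gibbs samplers $(Z_k)$, $(Z_k')$ of $(u,v)$ from two arbitrary points, coupled at each step by Lemma \ref{lem:coupling}. For even $k$ let
\[
m_k=\EE\wip{Z_k-Z_k'}{\nabla\phi_\epsilon(Z_k)-\nabla\phi_\epsilon(Z_k')},
\]
and for odd $k$ use $\psi_\epsilon$ instead. By the lemma and \eqref{eq:adm},
\begin{equation}\label{eq:decay}
m_k\ge m_{k+1}+\alpha\epsilon\,\EE\wn{Z_{k+1}-Z'_{k+1}}^2 .
\end{equation}
The same inequality holds for the weight $I_d$, for which $m_k\ge0$ by convexity. Thus $\EE\abs{Z_k-Z_k'}^2\to0$. It follows that $m_k\to0$ for the weight $\Theta$ too, and \eqref{eq:decay} shows that the first term of this sequence is nonnegative. So $\nabla\phi_\epsilon$ and $\nabla\psi_\epsilon$ are monotone for $\wip\cdot\cdot$, and $\nabla u$, $\nabla v$ are strongly monotone and Lipschitz. Hence $\nabla^2u,\nabla^2v\in\cD[a_0,b_0]$ for some $0<a_0\le b_0$, which may depend on $\epsilon$ and $\Theta$.

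We have $\nabla^2V,\nabla^2W\in\cD[a,b]$ with $a=\alpha/2$ and $b=2\beta^2/\alpha$. By Lemma \ref{lem:disc} and induction, $\nabla^2u,\nabla^2v\in\cD[a_n,b_n]$, where
\[
a_{n+1}=1/b_n+\epsilon a,\qquad b_{n+1}=1/a_n+\epsilon b .
\]
Thus $a_{n+2}=f(a_n)$ for the increasing function $f(s)=\epsilon a+s/(1+\epsilon bs)$. The difference $f(s)-s=\epsilon\big(a-bs^2/(1+\epsilon bs)\big)$ is decreasing and vanishes at a point $s_*\ge\sqrt{a/b}$. Therefore $a_n\to s_*$ and $b_n\to1/s_*+\epsilon b$. This gives the claim for $u,v$ with $\Lambda=\sqrt{b/a}+b$, and Lemma \ref{lem:disc} gives it for $\phi_\epsilon,\psi_\epsilon$.

Finally, the claim for $\phi_\epsilon$ says that $x\mapsto\nabla\phi_\epsilon(x)-\frac{\Lambda+\lambda}2x$ is $\frac{\Lambda-\lambda}2$-Lipschitz for $\wn\cdot$. This passes to the limit $\epsilon\to0$, and likewise for $\psi_\epsilon$.
\end{proof}

Note that $\cD$ is stable under inversion.

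\begin{lem}\label{lem:growth}
Let $\Theta$ be $(\alpha,\beta)$-admissible. Then $\int\wn z^2d\mu$ and $\int\wn z^2d\nu$ are at most $\tau/\alpha$, and
\[
\forall\epsilon\in[0,1],\ \forall z\in\R^d,\qquad\wn{\nabla\phi_\epsilon(z)}+\wn{\nabla\psi_\epsilon(z)}\le C(\sqrt\tau+\wn z).
\]
For $\epsilon\in(0,1]$, the Gibbs sampler of $(u,v)$ started from $z$ satisfies $\sup_k\EE\wn{Z_k}^2\le C(\tau+\wn z^2)$.
\end{lem}

\begin{proof}
Integration by parts gives $\alpha\int\wn z^2d\mu\le\int\wip z{\nabla V(z)}d\mu=\tau$, and likewise for $\nu$. The map $\nabla\phi_\epsilon$ is $\Lambda$-Lipschitz for $\wn\cdot$, and its mean under $\mu$ is the mean of $\nu$. Together with the symmetric statement, this gives the second claim. For the last one, couple $(Z_k)$ as above with a stationary sampler $(Z'_k)$, whose laws are alternately $\mu$ and $\nu$. By \eqref{eq:decay} and Proposition \ref{prop:hess}, $\EE\wn{Z_k-Z_k'}^2$ is at most $\Lambda^2$ times its initial value.
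\end{proof}

We now construct the weights. In the local case this is the conjugation argument of Combes and Thomas \cite{CT73}.

\begin{lem}\label{lem:weights}
Assume (A1) and one of (A2a), (A2b), (A2c). For each $i$ there is a diagonal $(\alpha',2\beta)$-admissible weight with $\Theta_{ii}\ge1$ and $\tr\Theta\le C$. Here $\alpha'>0$ and $C$ depend only on $\alpha$, $\beta$ and $g$, $\rho$ or $\kappa$. Under (A2a), there is $\theta=\theta(\alpha,\beta)>0$ such that all the weights
\[
\Theta_s=\operatorname{diag}\big(e^{-2s\dist(i,j)}\big)_{1\le j\le d},\qquad0<s\le\theta,
\]
are $(\alpha/2,2\beta)$-admissible, and $\tr\Theta_s\le\sum_rg(r)e^{-2sr}<\infty$.
\end{lem}

\begin{proof}
Let $A$ be a value of $\nabla^2V$ or $\nabla^2W$.

Under (A2a), $A$ is block tridiagonal for the partition of the graph into spheres centered at $i$. Its lower and upper block diagonals $A_-$ and $A_+$ have operator norm at most $\beta$, and
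\[
\Theta_s^{1/2}A\Theta_s^{-1/2}-A=(e^{-s}-1)A_-+(e^s-1)A_+ .
\]
It suffices to choose $\theta$ with $2\beta(e^\theta-1)=\alpha/2$.

Under (A2b), let $w=\sum_{n\ge0}J^n(e_i+d^{-1}\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$, and $\Theta=\operatorname{diag}(w)$. Then $w_i\ge1$, $\tr\Theta\le2/(1-\rho)$, and $Jw\le w$ entrywise. By the Cauchy--Schwarz inequality, the off-diagonal part $A'$ of $A$ satisfies
\[
\wn{A'z}^2\le\alpha^2\rho\sum_{j,k}w_jJ_{jk}z_k^2\le\alpha^2\rho\wn z^2 .
\]
The diagonal entries of $A$ lie in $[\alpha,\beta]$, so we may take $\alpha'=(1-\sqrt\rho)\alpha$.

Under (A2c), let $\Theta=e_ie_i^\intercal+\frac{\kappa^2}{\alpha^2d}I_d$. We have $\abs{(Az)_i-A_{ii}z_i}\le\kappa\abs z/\sqrt d$. Therefore
\[
\wip z{Az}\ge\alpha\wn z^2-\frac{\kappa}{\sqrt d}\abs{z_i}\abs z\ge\frac\alpha2\wn z^2\qquad\text{and}\qquad\wn{Az}^2\le3\beta^2\wn z^2 .\qedhere
\]
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

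Both theorems use the following comparison principle. In it, the maps $F_k$ and $\tilde F_k$ depend only on the parity of $k$.

\begin{lem}\label{lem:comparison}
Let $\epsilon\in(0,1]$ and $C_0\ge1$. Let $F_0,F_1\colon\R^d\to\R^d$ be $C^1$ maps with Jacobian matrices in $\cD$, let $\tilde F_0,\tilde F_1$ be Lipschitz maps, and let $\omega$ be a continuous function with $\inf_z\omega(z)/(1+\abs z^2)>0$.

Suppose that, for all $j\in\{0,1\}$ and $z,z'\in\R^d$, there are square-integrable random sequences $(Z_k)_{k\ge j}$, $(Z_k')_{k\ge j}$ started from $z,z'$, and real numbers $b_k$, such that
\[
m_k=\EE\wip{Z_k-Z_k'}{F_k(Z_k)-\tilde F_k(Z_k')}\qquad\text{and}\qquad D_k=\EE\wn{Z_k-Z_k'}^2
\]
satisfy, for all $k\ge j$,
\begin{gather}
\EE\,\omega(Z_k')\le C_0\omega(z'),\qquad\abs{b_k}\le C_0\omega(z'),\label{eq:hyp1}\\
m_{k+1}-m_k\le-\frac{\alpha\epsilon}4D_k+C_0\epsilon\,\omega(z')+b_{k+1}-b_k.\label{eq:hyp2}
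\end{gather}
Then $|F_j-\tilde F_j|_\Theta^2\le C\omega$ for $j=0,1$, with $C=C(\alpha,\Lambda,C_0)$.
\end{lem}

\begin{proof}
The quantity $\Sigma=\max_j\sup|F_j-\tilde F_j|_\Theta^2/\omega$ is finite. Fix $j,z,z'$ and write $w=C_0\omega(z')$. By the strong monotonicity of $F_k$ and \eqref{eq:hyp1},
\[
m_k\ge\lambda D_k-(\Sigma wD_k)^{1/2}.
\]
So the sequence $(m_k)$ is bounded below, and for every $\gamma\in(0,1]$ we have $\gamma m_k\ge-\frac\alpha4D_k-\gamma^2\Sigma w/\alpha$. Inserting this in \eqref{eq:hyp2}, we find that $n_k=m_k-b_k$ satisfies
\[
n_{k+1}\le(1+\epsilon\gamma)n_k+\epsilon h,\qquad h=w(2+\gamma^2\Sigma/\alpha).
\]
Hence $n_k+h/\gamma\le(1+\epsilon\gamma)^{k-j}(n_j+h/\gamma)$. Since the left-hand side is bounded below, $n_j\ge-h/\gamma$, and therefore
\[
m_j\ge-w(3/\gamma+\gamma\Sigma/\alpha).
\]
Now let $\Delta=F_j(z')-\tilde F_j(z')$ and choose $z=z'-\Delta/(2\Lambda)$. Then
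\[
m_j\le\Lambda\wn{z-z'}^2+\wip{z-z'}\Delta=-\wn\Delta^2/(4\Lambda).
\]
Taking the supremum over $j$ and $z'$ gives $\Sigma\le4\Lambda C_0(3/\gamma+\gamma\Sigma/\alpha)$. We conclude with $\gamma=\min\{1,\alpha/(8\Lambda C_0)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weight}]
We will apply Lemma \ref{lem:comparison} with $\omega(z)=\epsilon\tau+\epsilon^2\wn z^2$ and
\[
F_0=\nabla\phi_\epsilon+\frac\epsilon2\nabla V,\qquad F_1=\nabla\psi_\epsilon+\frac\epsilon2\nabla W,\qquad\tilde F_0=\nabla\phi_0,\qquad\tilde F_1=\nabla\psi_0 .
\]
The Jacobians of $F_0=\frac12\nabla(\phi_\epsilon+u)$ and $F_1=\frac12\nabla(\psi_\epsilon+v)$ lie in $\cD$. The assumptions are symmetric in $\mu$ and $\nu$, so it is enough to treat $j=0$.

\textbf{Step 1: The diffusion.} Let $H=\nabla^2\phi_0$ and
\[
Lf=\tr(H^{-1}\nabla^2f)-\nabla W(\nabla\phi_0)\cdot\nabla f .
\]
Differentiating \eqref{eq:MA} once and twice gives
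\begin{equation}\label{eq:LH}
L\nabla\phi_0=-\nabla V,\qquad LH=Q+H\,\nabla^2W(\nabla\phi_0)\,H-\nabla^2V,
\end{equation}
where $Q_{ab}=\tr(H^{-1}\partial_aH\,H^{-1}\partial_bH)$ is a positive semidefinite matrix. Let $(X_t)$ be the diffusion with generator $\frac12L$ started from $z'$. Its coefficients are smooth with at most linear growth, so it is defined for all times. With $Y_t=\nabla\phi_0(X_t)$ and $H_t=H(X_t)$, It\^o's formula gives
\begin{equation}\label{eq:MLD}
dX_t=-\tfrac12\nabla W(Y_t)\,dt+H_t^{-1/2}dB_t,\qquad dY_t=-\tfrac12\nabla V(X_t)\,dt+H_t^{1/2}dB_t .
\end{equation}
Since $\nabla^2\psi_0(Y_t)=H_t^{-1}$, exchanging $\mu$ and $\nu$ simply exchanges $X$ and $Y$.

By \eqref{eq:MLD} and \eqref{eq:adm},
\[
\frac d{dt}\EE\wip{X_t}{Y_t}\le\tau-\frac\alpha2\EE\left[\wn{X_t}^2+\wn{Y_t}^2\right]\le\tau-\alpha\,\EE\wip{X_t}{Y_t}.
\]
Moreover $\wip x{\nabla\phi_0(x)}\ge\lambda\wn x^2-C\sqrt\tau\wn x$, by Proposition \ref{prop:hess} and Lemma \ref{lem:growth}. It follows that $\EE[\wn{X_t}^2+\wn{Y_t}^2]\le C(\tau+\wn{z'}^2)$ for all $t$. Hence, whenever $\abs{t-s}\le\epsilon$,
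\begin{equation}\label{eq:incr}
\EE\left[\omega(X_t)+\omega(Y_t)\right]+\EE\left[\wn{X_t-X_s}^2+\wn{Y_t-Y_s}^2\right]\le C\omega(z').
\end{equation}

\textbf{Step 2: Gaussian approximations.} We compare one step of each process with a Gaussian vector. Both errors are controlled by increments of the function
\[
\cE(A)=\tr\big(\Theta(A+A^{-1})\big),
\]
which takes its values in $[0,2\Lambda\tau]$ on $\cD$.

\begin{lem}\label{lem:gauss}
(a) Let $x\in\R^d$, $Y\sim\pi_\epsilon^x$ and $A=\nabla^2\phi_\epsilon(x)$. Set $\xi=Y-\nabla\phi_\epsilon(x)$, $\zeta=\nabla v(Y)-x$ and
\[
\eta=\EE\,\cE(\nabla^2\psi_\epsilon(Y))-\cE(A)+\beta\epsilon\tau .
\]
Then $Y$ can be coupled with $G\sim\mathcal N(0,\epsilon A)$ so that
\[
\EE\wn{\xi-G}^2+\EE\wn{\zeta-A^{-1}G}^2\le C\epsilon\eta .
\]
(b) Start \eqref{eq:MLD} from any point. Set $\xi'=\int_0^\epsilon H_t^{1/2}dB_t$, $\zeta'=\int_0^\epsilon H_t^{-1/2}dB_t$, $G'=H_0^{1/2}B_\epsilon$ and
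\[
\eta'=\EE\,\cE(H_\epsilon)-\cE(H_0)+2\beta\epsilon\tau .
\]
Then
\[
\EE\wn{\xi'-G'}^2+\EE\wn{\zeta'-H_0^{-1}G'}^2\le C\epsilon\eta' .
\]
\end{lem}

\begin{proof}
(a) By \eqref{eq:moments},
\[
\EE\wn{\zeta-A^{-1}\xi}^2=\epsilon\tr\big(\Theta(\EE\nabla^2v(Y)-A^{-1})\big).
\]
By \eqref{eq:BL} and $\nabla^2v\succcurlyeq\nabla^2\psi_\epsilon$, the quantity $\epsilon\tr\big(\Theta(\EE[\nabla^2\psi_\epsilon(Y)^{-1}]-A)\big)$ is nonnegative. Adding it to the right-hand side and using $\nabla^2v\preccurlyeq\nabla^2\psi_\epsilon+\epsilon\beta I_d$, we get
\begin{equation}\label{eq:score}
\EE\wn{\zeta-A^{-1}\xi}^2\le\epsilon\eta .
\end{equation}
Apply Lemma \ref{lem:coupling} with $x'=x$ and $\tilde v(y)=x\cdot y+\frac12(y-\nabla\phi_\epsilon(x))\cdot A^{-1}(y-\nabla\phi_\epsilon(x))$. It yields $G\sim\mathcal N(0,\epsilon A)$ with $\EE\wip{\xi-G}{\zeta-A^{-1}G}=0$. Since $A^{-1}\in\cD$,
\[
\lambda\,\EE\wn{\xi-G}^2\le\EE\wip{\xi-G}{A^{-1}(\xi-G)}=\EE\wip{\xi-G}{A^{-1}\xi-\zeta}.
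\]
With \eqref{eq:score}, this gives $\EE\wn{\xi-G}^2\le\Lambda^2\epsilon\eta$. The other term is bounded by the triangle inequality.

(b) By \eqref{eq:LH}, $L\tr(\Theta H)\ge\tr(\Theta Q)-\beta\tau$. Exchanging $\mu$ and $\nu$ gives $L\tr(\Theta H^{-1})\ge-\beta\tau$. Since $\cE(H)$ is bounded, It\^o's formula, stopping and monotone convergence give
\begin{equation}\label{eq:carleson}
\frac12\,\EE\int_0^\epsilon\tr(\Theta Q(X_t))\,dt+\beta\epsilon\tau\le\eta' .
\end{equation}
This is a version along trajectories of Kolesnikov's integral bound on third derivatives \cite{Kol13}. Next, for the constant matrix $H_0$,
\[
L\wn{H-H_0}^2=2\tr\big((H-H_0)\Theta\,LH\big)+2\sum_{i,j}(H^{-1})_{ij}\tr(\partial_iH\,\Theta\,\partial_jH).
\]
The last sum is at most $\Lambda\tr(\Theta Q)$, by the symmetry of $\nabla^3\phi_0$ and $I_d\preccurlyeq\Lambda H^{-1}$. Writing $Q=\sum_nw_nw_n^\intercal$, we also have
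\[
\tr\big((H-H_0)\Theta Q\big)=\sum_n\wip{(H-H_0)w_n}{w_n}\le2\Lambda\tr(\Theta Q).
\]
The matrix $LH-Q$ has bounded operator norm, so its contribution is at most $C\tau$. Thus $L\wn{H-H_0}^2\le C(\tr(\Theta Q)+\tau)$, and \eqref{eq:carleson} gives
\[
\sup_{t\le\epsilon}\EE\wn{H_t-H_0}^2\le C\eta' .
\]
Finally, for $A,A'\in\cD$,
\[
A^{\pm1/2}-A'^{\,\pm1/2}=\pm\frac1\pi\int_0^\infty(s+A)^{-1}(A-A')(s+A')^{-1}s^{\pm1/2}\,ds .
\]
The resolvents have norm at most $(s+\lambda)^{-1}$, both for $\wn\cdot$ and for the Euclidean norm. So $|A^{\pm1/2}-A'^{\,\pm1/2}|_\Theta\le C\wn{A-A'}$, and It\^o's isometry concludes the proof.
\end{proof}

\textbf{Step 3: The coupling.} Keep the notation of Lemma \ref{lem:gauss}. Let $T$ be the symmetric positive-definite solution of $TAT=H_0$. Testing this equation on an eigenvector shows that the eigenvalues of $T$ lie in $[\lambda,\Lambda]$. Draw the Brownian motion on $[0,\epsilon]$ and set $G=T^{-1}G'$, which has law $\mathcal N(0,\epsilon A)$. Then draw $Y$ conditionally on $G$ as in Lemma \ref{lem:gauss}(a). The vectors
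\[
\Gamma_1=G-G'=(I_d-T)G,\qquad\Gamma_2=A^{-1}G-H_0^{-1}G'=(I_d-T^{-1})A^{-1}G
\]
satisfy
\begin{gather*}
\EE\,\Gamma_1\Gamma_2^\intercal=-\epsilon(I_d-T)T^{-1}(I_d-T),\\
\EE\,\Gamma_1\Gamma_1^\intercal+\EE\,\Gamma_2\Gamma_2^\intercal=\epsilon(I_d-T)(A+H_0^{-1})(I_d-T).
\end{gather*}
Hence $\EE\wip{\Gamma_1}{\Gamma_2}\le-c\,\EE[\wn{\Gamma_1}^2+\wn{\Gamma_2}^2]$. The vectors $\xi-\xi'$ and $\zeta-\zeta'$ differ from $\Gamma_1$ and $\Gamma_2$ by the errors estimated in Lemma \ref{lem:gauss}. Absorbing the mixed terms by Young's inequality, we obtain a constant $C_1=C_1(\alpha,\beta)$ such that
\begin{equation}\label{eq:noise}
\EE\wip{\xi-\xi'}{\zeta-\zeta'}\le C_1\epsilon(\eta+\eta').
\end{equation}

Let $(Z_k)$ be the Gibbs sampler of $(u,v)$ started from $z$. For even $k$, conditionally on the past, couple the step from $Z_k$ to $Z_{k+1}$ with the diffusion on $[k\epsilon,(k+1)\epsilon]$ in the way just described. For odd $k$, do the same with $\mu$ and $\nu$ exchanged. Set
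\[
(Z_k',A_k)=\begin{cases}(X_{k\epsilon},\nabla^2\phi_\epsilon(Z_k))&k\text{ even},\\(Y_{k\epsilon},\nabla^2\psi_\epsilon(Z_k))&k\text{ odd},\end{cases}\qquad b_k=C_1\epsilon\,\EE\left[\cE(A_k)+\cE(H_{k\epsilon})\right].
\]
Then \eqref{eq:hyp1} holds, by \eqref{eq:incr} and $0\le b_k\le C\epsilon\tau$. Since $\cE(H)=\cE(H^{-1})$, the expectation of the right-hand side of \eqref{eq:noise} at step $k$ is, for both parities,
\begin{equation}\label{eq:telescope}
b_{k+1}-b_k+3C_1\beta\epsilon^2\tau .
\end{equation}

\textbf{Step 4: Conclusion.} We check \eqref{eq:hyp2}. By symmetry we may take $k$ even. Put $s=k\epsilon$ and
\[
p=Z_k-X_s,\quad q=F_0(Z_k)-Y_s,\quad p_+=F_1(Z_{k+1})-X_{s+\epsilon},\quad q_+=Z_{k+1}-Y_{s+\epsilon}.
\]
Then $m_k=\EE\wip pq$, $m_{k+1}=\EE\wip{p_+}{q_+}$, $D_k=\EE\wn p^2$ and $D_{k+1}=\EE\wn{q_+}^2$. By the definitions of $\xi$ and $\zeta$,
\[
Z_{k+1}=F_0(Z_k)-\frac\epsilon2\nabla V(Z_k)+\xi,\qquad F_1(Z_{k+1})=Z_k-\frac\epsilon2\nabla W(Z_{k+1})+\zeta .
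\]
Subtracting \eqref{eq:MLD}, we find
\begin{align*}
q_+&=q-\frac\epsilon2\big(\nabla V(Z_k)-\nabla V(X_s)\big)+(\xi-\xi')+r_1,\\
p_++\frac\epsilon2\big(\nabla W(Z_{k+1})-\nabla W(Y_{s+\epsilon})\big)&=p+(\zeta-\zeta')+r_2,
\end{align*}
where
\[
r_1=\frac12\int_s^{s+\epsilon}\big(\nabla V(X_t)-\nabla V(X_s)\big)dt,\qquad r_2=\frac12\int_s^{s+\epsilon}\big(\nabla W(Y_t)-\nabla W(Y_{s+\epsilon})\big)dt .
\]
Take the inner product of the two identities. The vectors $\xi-\xi'$ and $\zeta-\zeta'$ are centered conditionally on the past, so \eqref{eq:adm} gives
\begin{align*}
m_{k+1}+\frac{\alpha\epsilon}2D_{k+1}\le{}& m_k-\frac{\alpha\epsilon}2D_k+\EE\wip{\xi-\xi'}{\zeta-\zeta'}\\
&+\EE\wip{p+\zeta-\zeta'}{r_1}+\EE\wip{q_+}{r_2}.
\end{align*}
By \eqref{eq:incr}, $\EE[\wn{r_1}^2+\wn{r_2}^2]\le C\epsilon^2\omega(z')$. By \eqref{eq:moments} and It\^o's isometry, $\EE\wn{\zeta-\zeta'}^2\le C\epsilon\tau\le C\omega(z')$. The last line is therefore at most
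\[
\frac{\alpha\epsilon}4D_k+\frac{\alpha\epsilon}2D_{k+1}+C\epsilon\,\omega(z').
\]
Together with \eqref{eq:noise} and \eqref{eq:telescope}, this proves \eqref{eq:hyp2}.

Lemma \ref{lem:comparison} and $\wn{\nabla V(x)}\le\beta\wn x$ now give $\wn{\nabla\phi_\epsilon-\nabla\phi_0}^2\le C\omega$. By \eqref{eq:moments},
\begin{equation}\label{eq:biasvar}
\int\wn{y-\nabla\phi_0(x)}^2d\pi_\epsilon^x(y)=\epsilon\tr(\Theta\nabla^2\phi_\epsilon(x))+\wn{\nabla\phi_\epsilon(x)-\nabla\phi_0(x)}^2,
\end{equation}
and the first term on the right lies between $\lambda\epsilon\tau$ and $\Lambda\epsilon\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:coord}]
Apply Theorem \ref{thm:weight} with the weight of Lemma \ref{lem:weights}, for which $z_i^2\le\wn z^2\le C\abs z_\infty^2$. The lower bound holds because the variance of $y_i$ under $\pi_\epsilon^x$ is $\epsilon\,\partial_{ii}\phi_\epsilon(x)\ge\lambda\epsilon$. Integrating Theorem \ref{thm:weight} against $\mu$ and using Lemma \ref{lem:growth} gives $\int\abs{y_i-\partial_i\phi_0(x)}^2d\pi_\epsilon\le C\epsilon$. The last claim follows by coupling $(x,y)\sim\pi_\epsilon$ with $(x,\nabla\phi_0(x))\sim\pi_0$ and summing over $i\in I$.
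\end{proof}

For Theorem \ref{thm:sharp}, we first prove the expansion with a constant polynomial in the dimension. We then apply it to a ball of the graph whose radius is of order $\log(1/\epsilon)$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\textbf{Step 1: Stability at fixed $\epsilon$.} The following estimate will be used twice.

\begin{lem}\label{lem:stab}
Let $\Theta$ be $(\alpha,\beta)$-admissible, let $\epsilon\in(0,1]$, and let $\tilde u,\tilde v$ be regular. Define $\tilde V=(\tilde u-\cS\tilde v)/\epsilon$ and $\tilde W=(\tilde v-\cS\tilde u)/\epsilon$. Let $\omega$ be a continuous function with $\inf_z\omega(z)/(1+\abs z^2)>0$ such that
\[
|\nabla V-\nabla\tilde V|_\Theta^2\le\omega,\qquad|\nabla W-\nabla\tilde W|_\Theta^2\le\omega .
\]
Suppose that the Gibbs sampler of $(\tilde u,\tilde v)$, started from any $z'$ at time $0$ or $1$, satisfies $\sup_k\EE\,\omega(Z_k')\le C_0\omega(z')$. Then $\wn{\nabla u-\nabla\tilde u}^2\le C(\alpha,\beta,C_0)\,\omega$.
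\end{lem}

\begin{proof}
Take $(F_0,F_1)=(\nabla u,\nabla v)$ and $(\tilde F_0,\tilde F_1)=(\nabla\tilde u,\nabla\tilde v)$. Couple the samplers of $(u,v)$ and $(\tilde u,\tilde v)$ by Lemma \ref{lem:coupling}. For even $k$, that lemma gives
\[
m_{k+1}-m_k=-\epsilon\,\EE\wip{Z_k-Z_k'}{\nabla V(Z_k)-\nabla\tilde V(Z_k')}\le-\frac{\alpha\epsilon}2D_k+\frac\epsilon{2\alpha}\EE\,\omega(Z_k').
\]
The same holds for odd $k$ with $W$ in place of $V$. So Lemma \ref{lem:comparison} applies with $b_k=0$.
\end{proof}

In Steps 2 to 4 we use only (A1) and (A3), with $\Theta=I_d$. There, $C$ depends on $\alpha,\beta,M$, the letter $N$ denotes universal exponents, and $P$ denotes quantities of the form $Cd^N$. All may change from line to line. We write $\phi,\psi$ for $\phi_0,\psi_0$, subscripts denote partial derivatives, and repeated indices are summed.

\textbf{Step 2: Derivatives of the Brenier potentials.} We claim that
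\begin{equation}\label{eq:derivs}
|\nabla^m\phi|+|\nabla^m\psi|\le P\quad\text{on }\R^d,\qquad2\le m\le7 .
\end{equation}
By symmetry it suffices to treat $\phi$. We use the following maximum principle: if $f\ge0$ is smooth and $Lf\ge f^2/a-a$ for a constant $a>0$, then $f\le a$. Indeed, \eqref{eq:MA} gives $Lf=e^V\operatorname{div}(e^{-V}H^{-1}\nabla f)$. Let $h=(f-a)_+$ and let $\chi$ be a cutoff function. Integrating against $h\chi^6\,d\mu$ yields
\[
\frac1a\int h^3\chi^6\,d\mu\le-\int\nabla(h\chi^6)\cdot H^{-1}\nabla h\,d\mu\le9\Lambda\int h^2\chi^4\abs{\nabla\chi}^2d\mu .
\]
By H\"older's inequality, $\int h^3\chi^6d\mu\le(9\Lambda a)^3\int\abs{\nabla\chi}^6d\mu$. Letting $\chi\uparrow1$ with $\nabla\chi\to0$ uniformly, we get $h=0$.

For $m=3$ we follow Calabi's computation \cite{Cal58}; see also \cite{Kol14}. Let $S=H^{ia}H^{jb}H^{kc}\phi_{ijk}\phi_{abc}$, where $H^{ij}$ are the entries of $H^{-1}$. To compute $LS$ at a point, we make a linear change of variables $(x,y)\mapsto(Tx,T^{-1}y)$ after which $H=I_d$ at that point. This preserves $L$, $S$ and the form of \eqref{eq:MA}, and changes the norms of tensors by bounded factors. At that point, \eqref{eq:LH} and its derivative give
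\begin{align*}
LH^{-1}&=2Q-LH=Q+O(P),\\
L\phi_{abc}&=\phi_{ija}\phi_{ijbc}+\phi_{ijb}\phi_{ijac}+\phi_{ijc}\phi_{ijab}-2\phi_{ijc}\phi_{ika}\phi_{jkb}+O\big(P(1+\sqrt S)\big).
\end{align*}
Set $I_1=\phi_{ijm}\phi_{klm}\phi_{ijkl}$ and $I_2=\phi_{ijm}\phi_{klm}\phi_{ikn}\phi_{jln}$. Up to $O(P(1+S))$, the terms of $LS$ are as follows.
\begin{itemize}
\item The operator $L$ acting on a factor $\nabla^3\phi$ gives $6I_1-4I_2$, and acting on a factor $H^{-1}$ it gives $3\abs Q^2$.
\item The cross term of the two factors $\nabla^3\phi$ gives $2|\nabla^4\phi|^2$. Those of two factors $H^{-1}$ give $6I_2$, and those of one factor of each kind give $-12I_1$.
\end{itemize}
Let $s_{ijkl}=\phi_{ijm}\phi_{klm}+\phi_{ikm}\phi_{jlm}+\phi_{ilm}\phi_{jkm}$. Its three summands have squared norm $\abs Q^2$ and pairwise inner products $I_2$. Thus $I_2\le\abs Q^2$ and $\abs s^2=3\abs Q^2+6I_2$, while $s_{ijkl}\phi_{ijkl}=3I_1$. The sum of the terms above is therefore
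\[
2|\nabla^4\phi|^2-6I_1+3\abs Q^2+2I_2=2\abs{\nabla^4\phi-\tfrac12s}^2+\tfrac32\abs Q^2-I_2\ge\tfrac12\abs Q^2\ge\frac{S^2}{2d},
\]
because $\tr Q=S$. Hence $LS\ge S^2/P-P$, and $S\le P$.

For $4\le m\le7$ we argue by induction, with the auxiliary function of Shi \cite{Shi89}. Let $f_k=|\nabla^k\phi|^2$ and assume that $f_k\le P$ for $2\le k<m$. Differentiating \eqref{eq:MA} $k$ times expresses $L\nabla^k\phi+\nabla^kV$ as a sum of contractions of
\[
(H^{-1})^{\otimes n}\otimes\nabla^{j_1+2}\phi\otimes\dots\otimes\nabla^{j_n+2}\phi\quad\text{and}\quad\nabla^nW(\nabla\phi)\otimes\nabla^{j_1+1}\phi\otimes\dots\otimes\nabla^{j_n+1}\phi,
\]
with $n\ge2$, $j_l\ge1$ and $j_1+\dots+j_n=k$. So $|L\nabla^{m-1}\phi|\le P(1+f_m^{1/2})$ and $|L\nabla^m\phi|\le P(1+f_m+f_{m+1}^{1/2})$. It follows that
\[
Lf_{m-1}\ge\lambda f_m-P,\qquad Lf_m\ge\lambda f_{m+1}-P(1+f_m^{3/2}).
\]
Let $f=(a+f_{m-1})f_m$ with $a=1+32\Lambda^4\sup f_{m-1}$. The cross term in $Lf$ is bounded in absolute value by
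\[
8\Lambda f_m(f_{m-1}f_{m+1})^{1/2}\le\frac\lambda2f_m^2+a\lambda f_{m+1}.
\]
Hence $Lf\ge\frac\lambda2f_m^2-P(1+f_m^{3/2})\ge f^2/P-P$, and $f_m\le f\le P$. This proves \eqref{eq:derivs}.

\textbf{Step 3: An approximate solution.} Set
\[
\tilde u=\phi+\frac\epsilon2V,\qquad\tilde v=\cS\tilde u+\epsilon W .
\]
By Lemma \ref{lem:disc}, their Hessians lie between $(\Lambda+\beta)^{-1}I_d$ and $(\Lambda+\beta)I_d$. In the notation of Lemma \ref{lem:stab} we have $\tilde W=W$, and we claim that
\begin{equation}\label{eq:residual}
|\nabla\tilde V(x)-\nabla V(x)|\le C\epsilon^2(d+\abs x)^N .
\end{equation}
We use Laplace's method, keeping track of the dimension; see \cite{LV23} for a geometric treatment of such expansions. Write $\epsilon=t^2$. Call a $C^5$ function $\sigma(t,y)$ on $[-1,1]\times\R^d$ \emph{tame} if it is even in $t$ and its derivatives of orders $1$ to $5$ are bounded by $C(d+\abs y)^N$.

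Let $\sigma$ be tame, and suppose that $\nabla^2(\psi+t^2\sigma(t,\cdot))\succcurlyeq cI_d$ for all $t$. Let $y=\nabla\phi(x)$. The substitution $y+tz$ in the integral defining $\cS$ gives
\[
\cS\big(\psi+t^2\sigma(t,\cdot)\big)(x)=\phi(x)+\frac{dt^2}2\log(2\pi t^2)+t^2\sigma^\sharp(t,x),
\]
where
\begin{gather*}
\sigma^\sharp(t,x)=\log\int e^{-U(t,y,z)}\frac{dz}{(2\pi)^{d/2}},\\
U(t,y,z)=\int_0^1(1-s)\,z\cdot\nabla^2\psi(y+stz)z\,ds+\sigma(t,y+tz).
\end{gather*}
The function $\sigma^\sharp$ is tame. Indeed, it is even in $t$ by the change $z\mapsto-z$. We have $\nabla_z^2U\succcurlyeq cI_d$ and $\nabla_zU(t,y,0)=t\nabla\sigma(t,y)$, so each moment of the probability measure proportional to $e^{-U}dz$ is bounded by a polynomial in $d+\abs y$. By \eqref{eq:derivs}, the derivatives of $U$ in $(t,y)$ of orders $1$ to $5$ are bounded by $C(d+\abs y+\abs z)^N$. The derivatives of $\log\int e^{-U}dz$ are polynomials in expectations of products of these. Finally, the substitution $y=\nabla\phi(x)$ preserves the bounds, by \eqref{eq:derivs} and Lemma \ref{lem:growth}.

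Suppose moreover that $\sigma(t,y)=\frac12W(y)+t^2\sigma_2(y)+O(t^4)$. By \eqref{eq:MA},
\[
\sigma^\sharp(0,x)=-\tfrac12\log\det\nabla^2\psi(y)-\tfrac12W(y)=-\tfrac12V(x).
\]
To find the coefficient of $t^2$, we again change variables linearly so that $\nabla^2\psi(y)=I_d$. Then $U=\frac12\abs z^2+\frac12W(y)+tU_1+t^2U_2+O(t^3)$, with
\[
U_1=\tfrac16\psi_{ijk}z_iz_jz_k+\tfrac12W_kz_k,\qquad U_2=\tfrac1{24}\psi_{ijkl}z_iz_jz_kz_l+\tfrac14W_{ij}z_iz_j+\sigma_2 .
\]
The coefficient is the standard Gaussian expectation of $\frac12U_1^2-U_2$. It equals $r(x)-\sigma_2(y)$, where
\[
r=\tfrac1{12}|\nabla^3\psi|^2+\tfrac18\sum_k(\psi_{iik}+W_k)^2-\tfrac18\psi_{iikk}-\tfrac14\Delta W .
\]
Differentiating $\log\det\nabla^2\psi+W=V(\nabla\psi)$ gives
\[
\psi_{iik}+W_k=V_k,\qquad\psi_{iikk}-|\nabla^3\psi|^2+\Delta W=\Delta V+\nabla V\cdot(\nabla V-\nabla W),
\]
with $V$ evaluated at $x$ and $W$ at $y$. Therefore
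\begin{equation}\label{eq:r}
r=-\tfrac1{24}|\nabla^3\psi|^2-\tfrac18(\Delta V+\Delta W)+\tfrac18\nabla V\cdot\nabla W .
\end{equation}
In these coordinates $\nabla^3\phi(x)=-\nabla^3\psi(y)$, so \eqref{eq:r} is unchanged when $\mu$ and $\nu$ are exchanged.

We apply this twice. First, with $\mu$ and $\nu$ exchanged, we apply it to the tame function $\frac12V$. This shows that $\tilde v=\psi+t^2\sigma(t,\cdot)$ up to a constant, where $\sigma$ is tame, $\sigma(0,\cdot)=\frac12W$ and $\sigma_2(y)=r(x)$. Second, we apply it to this $\sigma$. Up to a constant, $V-\tilde V=\sigma^\sharp+\frac12V$. This function is tame, it vanishes at $t=0$, and its coefficient of $t^2$ is $r(x)-\sigma_2(y)=0$. Being even, it vanishes to order four in $t$, and Taylor's formula gives \eqref{eq:residual}.

\textbf{Step 4: The expansion with a polynomial constant.} Let $\ell=d\log(e/\epsilon)$. We show that, for $\epsilon\le\epsilon_0(\alpha,\beta)$,
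\begin{equation}\label{eq:poly}
\abs{\nabla\phi_\epsilon(x)-\nabla\phi_0(x)+\frac\epsilon2\nabla V(x)}\le C\epsilon^2(\ell+\abs x^2)^N .
\end{equation}
The left-hand side is $\abs{\nabla u-\nabla\tilde u}$. By \eqref{eq:residual} and Lemma \ref{lem:stab}, it is enough to show that the sampler of $(\tilde u,\tilde v)$ started from $z$ satisfies, for each fixed $n$,
\begin{equation}\label{eq:highmoments}
\sup_k\EE(\ell+\abs{Z_k'}^2)^n\le C_n(\ell+\abs z^2)^n .
\end{equation}

We have $\abs{\nabla\tilde u(0)}\le C\sqrt d$ by Lemma \ref{lem:growth}. The vector $\nabla\tilde v(0)$ is the mean of $p^0_{\tilde u}$, so it obeys the same bound. Each of $p_{\tilde u}^z$ and $p_{\tilde v}^z$ is thus $(c/\epsilon)$-strongly log-concave, has a mode $\hat z$ with $\abs{\hat z}\le C(\sqrt d+\abs z)$, and has density at most $(C/\epsilon)^{d/2}e^{-c\abs{y-\hat z}^2/\epsilon}$. In particular, one step of the sampler multiplies the moment in \eqref{eq:highmoments} by at most a constant. So we may assume that the sampler starts at time $0$ and that $k$ is odd.

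Since $e^{-W(y)}\ge c^de^{-\beta\abs y^2/2}$, the density bound gives $p^z_{\tilde v}\le e^{C(\ell+\abs z^2)}\nu$ when $\epsilon\le\epsilon_0$. The probability measure $e^{(x\cdot y-\tilde u(x)-\tilde v(y))/\epsilon}dx\,dy$ has second marginal $\nu$, so two steps of the sampler preserve $\nu$. Hence the law of $Z_k'$ is at most $e^{C(\ell+\abs z^2)}\nu$ for every odd $k$. As $\int e^{\alpha\abs y^2/4}d\nu\le C^d$, we obtain
\[
\EE\,e^{\alpha\abs{Z'_k}^2/4}\le e^{C(\ell+\abs z^2)}.
\]
This implies \eqref{eq:highmoments}, and hence \eqref{eq:poly}.

\textbf{Step 5: Removing the dimension.} Constants may now depend on $\alpha,\beta,g,M,R,\delta$. Fix a vertex $i$ and an integer $r\ge1$, and let $B$ be the ball of radius $r$ around $i$. Up to normalizing constants, define
\[
V^B(x)=V(x_B,0)+\frac\alpha2\abs{x_{B^c}}^2,\qquad W^B(y)=W(y_B,0)+\frac\alpha2\abs{y_{B^c}}^2,
\]
and mark with the superscript $B$ the objects attached to this pair. It satisfies (A1), (A2a) and (A3) with the same constants, and both functions are minimal at $0$. So the weights $\Theta=\Theta_\theta$ and $\Theta'=\Theta_{\theta/2}$ of Lemma \ref{lem:weights} are admissible for both pairs, and they have bounded traces.

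If $\dist(i,j)<r$, then $\partial_jV=\partial_jV^B$. Therefore
\[
|\nabla V-\nabla V^B|_\Theta^2(x)\le e^{-\theta r}|\nabla V-\nabla V^B|_{\Theta'}^2(x)\le Ce^{-\theta r}\big(\tr\Theta'+\abs x_{\Theta'}^2\big)=:\omega(x),
\]
and likewise for $W$. By Lemma \ref{lem:growth} with the weight $\Theta'$, the sampler of $(u^B,v^B)$ satisfies the moment condition of Lemma \ref{lem:stab}. That lemma gives $|\nabla u-\nabla u^B|_\Theta^2\le C\omega$. Since $\Theta_{ii}=1$ and $\partial_iV=\partial_iV^B$,
\begin{equation}\label{eq:local}
\sup_{x\in K}|\partial_i\phi_\epsilon(x)-\partial_i\phi_\epsilon^B(x)|\le Ce^{-\theta r/2}
\end{equation}
for all $\epsilon\in(0,1]$. Letting $\epsilon\to0$ shows that it also holds for $\epsilon=0$.

The measures $\mu^B,\nu^B$ are products over $\R^B\times\R^{B^c}$. So $\partial_i\phi^B_\epsilon$ and $\partial_i\phi_0^B$ are those of a problem in dimension $\abs B\le g(r)$, to which \eqref{eq:poly} applies. For $x\in K$ and $\epsilon\le\epsilon_0$, we obtain with \eqref{eq:local}
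\[
\abs{\partial_i\phi_\epsilon(x)-\partial_i\phi_0(x)+\frac\epsilon2\partial_iV(x)}\le Ce^{-\theta r/2}+C\epsilon^2g(r)^N\big(\log(e/\epsilon)+R^2\big)^N .
\]
Choose $r=\lceil4\theta^{-1}\log(e/\epsilon)\rceil$. The first term is at most $C\epsilon^2$. The second is at most $C\epsilon^{2-\delta}$, because $g$ is subexponential. This proves \eqref{eq:sharp} for $\epsilon\le\epsilon_0$.

On $K$ we have $\abs{\partial_iV(x)}\le\wn{\nabla V(x)}\le2\beta\wn x\le C$. With Corollary \ref{cor:coord}, this gives \eqref{eq:sharp} for $\epsilon\ge\epsilon_0$. It also gives the upper bound $C\epsilon$. The lower bound follows from $\partial_iV(Re_i)\ge\alpha R$. The bound on the potentials follows by integrating along the segment from $0$ to $x$.
\end{proof}

\section{The Gaussian case}\label{sec:gauss}

\begin{proof}[Proof of Proposition \ref{prop:tree}]
We have $J_n=E+E^\intercal$, where $E$ copies the value at each vertex to its two children. Since $\abs E_{\mathrm{op}}\le\sqrt2$, the bounds on $A_n$ follow. The explicit formulas for Gaussian measures (see \cite{JMPC20} or \cite[Section 4]{LR25}) give $\nabla\phi_\epsilon(x)-\nabla\phi_0(x)=f(A_n)x$, where
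\[
f(s)=\sqrt s\left(\sqrt{1+\epsilon^2s/4}-1\right)-\frac\epsilon2s .
\]

Let $h_k$ be the indicator of the $k$-th level of the tree, divided by $2^{k/2}$. The vectors $h_0,\dots,h_n$ are orthonormal, and $J_n$ acts on their span as $\sqrt2$ times the adjacency matrix of a path. Set $c_{k,n}=h_0\cdot f(A_n)h_k$. Choosing $x$ equal to $\pm1$ on each level and reading the coordinate of the root, we get
\[
\sup_{x\in[-1,1]^d}\abs{f(A_n)x}_\infty\ge\sum_{k=0}^n2^{k/2}\abs{c_{k,n}} .
\]
As $n\to\infty$,
\[
c_{k,n}\to c_k=\frac2\pi\int_0^\pi f\left(\tfrac{29}{10}-2\sqrt2\cos t\right)\sin t\,\sin((k+1)t)\,dt .
\]
Indeed, for a polynomial $f$ the two sides agree for large $n$, by the spectral decomposition of the half-line. The general case follows by uniform approximation.

Suppose that the proposition fails. Then $\sum_k2^{k/2}\abs{c_k}<\infty$ by Fatou's lemma. With $s(z)=\frac{29}{10}-\sqrt2(z+z^{-1})$, we have on the unit circle
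\[
(z-z^{-1})f(s(z))=\sum_{k\ge0}c_k(z^{k+1}-z^{-k-1}),
\]
and the right-hand side is holomorphic for $2^{-1/2}<\abs z<2^{1/2}$. Since $s(1)>0>s(\sqrt2)$, the function $s$ has a simple zero $z_0\in(1,\sqrt2)$. By analytic continuation, the identity holds on $[1,z_0)$. But near $0$ we have $f(s)=-\frac\epsilon2s+s^{3/2}h(s)$, with $h$ analytic and $h(0)=\epsilon^2/8$. The second derivative of the left-hand side is therefore unbounded as $z\uparrow z_0$, a contradiction.
\end{proof}

\end{document}
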